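# Soft Projections for Label Ranking: A Short Proof by Clipping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shalev-Shwartz and Singer (2006) showed that their algorithm SOPOPO computes, in time $O(k\log k)$, the soft projection defined by a complete bipartite graph of preferences on $k$ labels. Their proof, like its later simplifications, passes to a dual problem and then solves that problem. We verify the output directly. The algorithm clips two vectors of residuals, and the normalized outer product of the parts clipped off is supported on the most violated constraints. Optimality follows by completing a square. The proof needs no duality theorem, network flow, differentiation, or analysis of an auxiliary optimization problem. The same square gives the convergence theorem for the batch procedure.

## 1. Introduction

Consider a system that suggests keywords for photographs. A user marks some keywords as suitable for a photograph and others as unsuitable. The system should now move every suitable keyword above every unsuitable one while changing its parameters as little as possible. With $k$ keywords, this feedback can impose $k^2/4$ constraints. Charging for the worst violation, instead of forbidding violations, gives the *soft projection* problem of Shalev-Shwartz and Singer (2006), henceforth SS.

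The main result of SS is that SOPOPO solves this problem exactly at the cost of sorting $k$ numbers. It is assembled in their Sec. 3.4 from Corollary 1, Lemmas 2, 3 and 7, and Theorem 4. That derivation uses strong duality, max-flow min-cut, two exchange arguments, and the convexity and smoothness of a piecewise quadratic value function.

We prove the same result, for the same algorithm, from one observation. SOPOPO lowers the large residuals of the suitable labels to a common level, and does likewise for the unsuitable labels. Afterwards, *every* pair of a changed suitable label and a changed unsuitable label is a worst pair. The update can therefore be spread over these pairs in proportion to the changes, and the resulting weights certify that it is optimal.

Sec. 2 states the problem and reviews earlier proofs. Sec. 3 contains the whole proof of the main result, Theorem 3. Sec. 4 proves convergence of the batch procedure (SS, Theorem 6), and Sec. 5 compares the arguments. The appendices recover the intermediate results of SS, including their Theorem 4, although our proof does not use them.

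## 2. Problem Setting

We write $(a)_+=\max\{a,0\}$ and $[k]=\{1,\dots,k\}$. A linear ranker is a tuple $\mathbf v=(\mathbf v_1,\dots,\mathbf v_k)$ of vectors in $\mathbb R^n$, regarded as one vector in $\mathbb R^{nk}$.

We are given a current ranker $\mathbf u$, an instance $\mathbf x\neq\mathbf 0$, targets $\boldsymbol\gamma\in\mathbb R^k$, a constant $C\ge0$, and disjoint sets $A,B\subset[k]$ of sizes $p,q\ge1$. The *violation* of an edge $e=(r,s)\in A\times B$ is

$$c_e(\mathbf v)=\gamma_r-\gamma_s-(\mathbf v_r-\mathbf v_s)\cdot\mathbf x=b_e-\mathbf a_e\cdot\mathbf v .$$

Here $b_e=\gamma_r-\gamma_s$, and $\mathbf a_e$ has $\mathbf x$ in block $r$, $-\mathbf x$ in block $s$, and zeros elsewhere.

The soft projection problem (SS, Eq. 7) is to minimize $\frac12\|\mathbf v-\mathbf u\|^2+C\xi$ subject to $\xi\ge0$ and $\xi\ge c_e(\mathbf v)$ for all $e$. Taking the least feasible $\xi$, we must minimize

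$$P(\mathbf v)=\tfrac12\|\mathbf v-\mathbf u\|^2+\ell(\mathbf v),\qquad \ell(\mathbf v)=C\max_e\,(c_e(\mathbf v))_+ . \tag{1}$$

In the excluded case $\mathbf x=\mathbf 0$, the loss is constant and the answer is $\mathbf u$. As in SS, we work with the residuals

$$\mu_r=\frac{\gamma_r-\mathbf u_r\cdot\mathbf x}{\|\mathbf x\|^2}\quad(r\in A),\qquad \nu_s=\frac{\mathbf u_s\cdot\mathbf x-\gamma_s}{\|\mathbf x\|^2}\quad(s\in B).$$

**Related Work** Later papers have shortened individual stages of the derivation in SS. For the reduction to one dual variable per label, SS point to an alternative in Fung et al. (2006). Li et al. (2014) obtain such a reduction for a related loss by exchanging a minimum and a maximum, and our product weights are implicit in their change of variables. Liu and Ye (2009) treat the reduced problem by root finding, as do Li et al. when there is no bound $C$. For the inner problem of projecting onto one simplex, Chen and Ye (2011) use Moreau's identity. Wang and Carreira-Perpiñán (2013) simplify this stage to the KKT theorem followed by three cases.

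The closest complete treatment that we know is by Lapin et al. (2016, Propositions 5, 18 and 19). They compute the conjugate of the multilabel hinge loss, reduce the update to a projection onto a "bipartite simplex", and prove a different algorithm correct for that projection.

Our ingredients are classical. Lemma 1 is the elementary Lagrangian sufficiency principle (see Everett, 1963). Finding a threshold by sorting goes back at least to Held et al. (1974). It is also known that the proximal map of a single maximum is a clipping (see Perrin and Roncalli, 2019, Appendix A.8.1). The product weights are the usual independent coupling of two distributions. Our contribution is to combine these into a direct certificate for Eq. (1), so that neither the reduced problem nor the simplex problems have to be derived or solved.

## 3. Soft Projections by Clipping

We proceed from the bottom up. We first give a test for optimality, then show that clipping at two suitable levels passes the test, and finally check that SOPOPO finds such levels.

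### 3.1 Completing the square

Call a vector $\boldsymbol\tau$ of edge weights *admissible* if $\tau_e\ge0$ for all $e$ and $\sum_e\tau_e\le C$. For such weights put

$$h_{\boldsymbol\tau}(\mathbf v)=\sum_e\tau_ec_e(\mathbf v)\le\ell(\mathbf v),\qquad \mathbf w_{\boldsymbol\tau}=\mathbf u+\sum_e\tau_e\mathbf a_e .$$

Since $h_{\boldsymbol\tau}(\mathbf v)=h_{\boldsymbol\tau}(\mathbf u)-(\mathbf w_{\boldsymbol\tau}-\mathbf u)\cdot(\mathbf v-\mathbf u)$, we have

$$\tfrac12\|\mathbf v-\mathbf u\|^2+h_{\boldsymbol\tau}(\mathbf v)=D(\boldsymbol\tau)+\tfrac12\|\mathbf v-\mathbf w_{\boldsymbol\tau}\|^2, \tag{2}$$

where $D(\boldsymbol\tau)=h_{\boldsymbol\tau}(\mathbf u)-\frac12\|\mathbf w_{\boldsymbol\tau}-\mathbf u\|^2$ does not depend on $\mathbf v$.

**Lemma 1** *If $\boldsymbol\tau$ is admissible and $h_{\boldsymbol\tau}(\mathbf w_{\boldsymbol\tau})=\ell(\mathbf w_{\boldsymbol\tau})$, then $\mathbf w_{\boldsymbol\tau}$ is the unique minimizer of $P$, and $P(\mathbf w_{\boldsymbol\tau})=D(\boldsymbol\tau)$.*

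**Proof** By Eq. (2), $P(\mathbf v)\ge D(\boldsymbol\tau)+\frac12\|\mathbf v-\mathbf w_{\boldsymbol\tau}\|^2$, with equality at $\mathbf v=\mathbf w_{\boldsymbol\tau}$. ■

### 3.2 Clipping at two levels

Given real numbers $\theta$ and $\eta$, define the *clipped update* $\mathbf w$ by

$$\begin{aligned}\alpha_r&=(\mu_r-\theta)_+, & \mathbf w_r&=\mathbf u_r+\alpha_r\mathbf x &&(r\in A),\\ \beta_s&=(\nu_s-\eta)_+, & \mathbf w_s&=\mathbf u_s-\beta_s\mathbf x &&(s\in B),\end{aligned} \tag{3}$$

and $\mathbf w_y=\mathbf u_y$ for all other labels.

**Lemma 2** *The clipped update is the unique minimizer of $P$ if, for some $z\in[0,C]$,*

$$\sum_r\alpha_r=\sum_s\beta_s=z\qquad\text{and}\qquad z(\theta+\eta)=C(\theta+\eta)_+ . \tag{4}$$

**Proof** Let $\tau_{rs}=\alpha_r\beta_s/z$, with $\boldsymbol\tau=\mathbf 0$ if $z=0$. This table has row sums $\alpha_r$, column sums $\beta_s$, and total $z$. Hence it is admissible and $\mathbf w_{\boldsymbol\tau}=\mathbf w$. Every edge satisfies

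$$\frac{c_{rs}(\mathbf w)}{\|\mathbf x\|^2}=(\mu_r-\alpha_r)+(\nu_s-\beta_s)=\min\{\mu_r,\theta\}+\min\{\nu_s,\eta\}\le\theta+\eta,$$

with equality whenever $\tau_{rs}>0$. Therefore

$$h_{\boldsymbol\tau}(\mathbf w)=\|\mathbf x\|^2z(\theta+\eta)=\|\mathbf x\|^2C(\theta+\eta)_+\ge\ell(\mathbf w).$$

The reverse inequality always holds, so Lemma 1 applies. ■

### 3.3 Computing a level

Sort the residuals as $\mu_{(1)}\ge\dots\ge\mu_{(p)}$, and let $M_i$ be the sum of the first $i$. The *knots* of SS are $z_i=M_i-i\mu_{(i)}$. Put $z_{p+1}=\infty$ and $\mu_{(p+1)}=-\infty$. Since $z_{i+1}=M_i-i\mu_{(i+1)}$, we have $0=z_1\le z_2\le\cdots$, and for real $z$,

$$z_i\le z\le z_{i+1}\iff\mu_{(i)}\ge\frac{M_i-z}{i}\ge\mu_{(i+1)} .$$

On this interval define $\theta(z)=(M_i-z)/i$. Consecutive formulas agree at $z_{i+1}$, where both equal $\mu_{(i+1)}$. Thus $\theta$ is well defined and continuous on $[0,\infty)$, even when there are ties, and

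$$\theta(0)=\mu_{(1)},\qquad \sum_r(\mu_r-\theta(z))_+=M_i-i\theta(z)=z . \tag{5}$$

Define $\tilde M_j$, $\tilde z_j$ and $\eta(z)$ from $\boldsymbol\nu$ in the same way.

### 3.4 Assembling the proof

Here is the algorithm of SS (Fig. 3) in our notation. Equal knots are counted with multiplicity.

> **SOPOPO**
>
> 1. Sort $\boldsymbol\mu$ and $\boldsymbol\nu$. Let $\mathcal Q$ consist of $C$ and all knots $z_i,\tilde z_j$ smaller than $C$.
> 2. For $z\in\mathcal Q$, let $N(z)$ be the next element of $\mathcal Q$, with $N(C)=C$. Set
> $$R(z)=|\{i:z_i\le z\}|,\qquad S(z)=|\{j:\tilde z_j\le z\}|,$$
> $$O(z)=\frac{S(z)M_{R(z)}+R(z)\tilde M_{S(z)}}{R(z)+S(z)} .$$
> 3. Choose $(z^\star,i^\star,j^\star)$ by the first rule that applies:
>    - (a) $(O(z),R(z),S(z))$, if some $z\in\mathcal Q$ has $O(z)\in[z,N(z)]$;
>    - (b) $(0,1,1)$, if $\mu_{(1)}+\nu_{(1)}\le0$;
>    - (c) $(C,R(C),S(C))$.
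> 4. Return the update of Eq. (3) with $\theta=(M_{i^\star}-z^\star)/i^\star$ and $\eta=(\tilde M_{j^\star}-z^\star)/j^\star$.

**Theorem 3** *SOPOPO returns the unique minimizer of Eq. (1). It uses $O(k\log k)$ operations, apart from forming the residuals and writing the updated vectors.*

**Proof** The intervals $[z,N(z)]$, $z\in\mathcal Q$, cover $[0,C]$ and have no knots in their interiors. On such an interval, with $R=R(z)$ and $S=S(z)$,

$$\theta(y)=\frac{M_R-y}{R},\qquad \eta(y)=\frac{\tilde M_S-y}{S}.$$

Under each rule, step 4 therefore uses the levels $\theta(z^\star)$ and $\eta(z^\star)$, and Eq. (5) gives the first condition of Eq. (4).

The sum of the two displayed expressions vanishes exactly at $y=O(z)$. So if $\theta+\eta$ has a zero in $[0,C]$, rule (a) selects one. Otherwise, by continuity, $\theta+\eta$ has throughout $[0,C]$ the sign of its initial value $\mu_{(1)}+\nu_{(1)}$. Then $z^\star=0$ if this sign is negative, and $z^\star=C$ if it is positive. In each case the second condition of Eq. (4) holds, and Lemma 2 applies.

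After sorting, the prefix sums and one merge of the two lists of knots give all of $N,R,S,O$ in $O(k)$ operations. ■

## 4. From One Projection to Many

We now treat the batch problem in the full generality of SS (Eq. 26), where the constraints need not come from a graph. For $i\in[m]$ and $j\in[k_i]$, let $c_{i,j}(\mathbf v)=b^{i,j}-\mathbf a^{i,j}\cdot\mathbf v$ be arbitrary affine functions, and let $C_i\ge0$. The objective is

$$\mathcal P(\mathbf v)=\tfrac12\|\mathbf v\|^2+\sum_i\ell_i(\mathbf v),\qquad \ell_i(\mathbf v)=C_i\max_j\,(c_{i,j}(\mathbf v))_+ .$$

### 4.1 The iterative procedure

Call $\boldsymbol\lambda=(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_m)$ admissible if each block $\boldsymbol\lambda_i$ is nonnegative with sum at most $C_i$. Put

$$\mathbf w_{\boldsymbol\lambda}=\sum_{i,j}\lambda_{i,j}\mathbf a^{i,j},\qquad \mathcal D(\boldsymbol\lambda)=\sum_{i,j}\lambda_{i,j}b^{i,j}-\tfrac12\|\mathbf w_{\boldsymbol\lambda}\|^2 .$$

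Let $\mathcal D^\star$ be the maximum of $\mathcal D$ over admissible vectors, and let $\Delta^i(\boldsymbol\lambda)$ be the largest gain obtainable by changing only block $i$. The procedure analyzed in SS starts at $\boldsymbol\lambda^1=\mathbf 0$ and on each round makes a change that gains $\max_i\Delta^i(\boldsymbol\lambda^t)$.

For label ranking, SOPOPO performs the maximization over a block. Indeed, let $\mathbf u$ be the contribution of the other blocks to $\mathbf w_{\boldsymbol\lambda}$. Then $\mathcal D(\boldsymbol\lambda)$ equals $D(\boldsymbol\lambda_i)$ plus a constant. Eq. (2) gives $D\le\min P$, and by Lemma 1 the product weights attain this bound.

### 4.2 Convergence

Let $G_i(\mathbf v)=\ell_i(\mathbf v)-\sum_j\lambda_{i,j}c_{i,j}(\mathbf v)$. This function is nonnegative and Lipschitz with constant $L_i=2C_i\max_j\|\mathbf a^{i,j}\|$. Completing the square as before gives

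$$\mathcal P(\mathbf v)=\mathcal D(\boldsymbol\lambda)+\tfrac12\|\mathbf v-\mathbf w_{\boldsymbol\lambda}\|^2+\sum_iG_i(\mathbf v). \tag{6}$$

In particular, $\mathcal D^\star\le\min\mathcal P$.

**Lemma 4** *For every admissible $\boldsymbol\lambda$ and every $i$,*

$$G_i(\mathbf w_{\boldsymbol\lambda})\le\Delta^i(\boldsymbol\lambda)+L_i\sqrt{2\Delta^i(\boldsymbol\lambda)} .$$

**Proof** Obtain $\boldsymbol\lambda'$ by maximizing over block $i$, and put $\mathbf w'=\mathbf w_{\boldsymbol\lambda'}$. The partial derivative of $\mathcal D$ in $\lambda_{i,j}$ at $\boldsymbol\lambda'$ is $c_{i,j}(\mathbf w')$. No feasible direction within the block has positive derivative, so $\boldsymbol\lambda'_i$ maximizes $\sum_j\tau_jc_{i,j}(\mathbf w')$ over admissible blocks $\boldsymbol\tau$. That maximum is $\ell_i(\mathbf w')$. Hence the function $G_i$ belonging to $\boldsymbol\lambda'$ vanishes at $\mathbf w'$.

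Write Eq. (6) at $\mathbf v=\mathbf w'$ for both $\boldsymbol\lambda$ and $\boldsymbol\lambda'$, and subtract. The other blocks cancel, leaving

$$\Delta^i(\boldsymbol\lambda)=\tfrac12\|\mathbf w'-\mathbf w_{\boldsymbol\lambda}\|^2+G_i(\mathbf w').$$

Both terms are nonnegative, so each is at most $\Delta^i(\boldsymbol\lambda)$. Now use $G_i(\mathbf w_{\boldsymbol\lambda})\le G_i(\mathbf w')+L_i\|\mathbf w'-\mathbf w_{\boldsymbol\lambda}\|$. ■

**Theorem 5** *The values $\mathcal D(\boldsymbol\lambda^t)$ converge to $\mathcal D^\star$. Moreover, $\mathcal D^\star=\min\mathcal P$, and $\mathbf w_{\boldsymbol\lambda^t}$ converges to the minimizer of $\mathcal P$.*

**Proof** The values are nondecreasing and bounded, so their increments $\max_i\Delta^i(\boldsymbol\lambda^t)$ tend to zero. By Lemma 4 and Eq. (6), the two ends of

$$\mathcal D(\boldsymbol\lambda^t)\le\mathcal D^\star\le\min\mathcal P\le\mathcal P(\mathbf w_{\boldsymbol\lambda^t})$$

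differ by a quantity tending to zero. This proves the first two claims. A minimizer $\mathbf w^\star$ exists because $\mathcal P$ is continuous and coercive, and Eq. (6) gives $\frac12\|\mathbf w^\star-\mathbf w_{\boldsymbol\lambda^t}\|^2\le\mathcal D^\star-\mathcal D(\boldsymbol\lambda^t)\to0$. ■

## 5. Discussion

The table shows what becomes of each stage in the proof of the main result.

| Stage | SS | Later treatments | Here |
|---|---|---|---|
| Pass to the dual | Strong duality | Conjugates or minimax | Eq. (2) |
| Reduce to $k$ variables | Max-flow min-cut | Conjugate of the loss, or a change of variables | The weights $\alpha_r\beta_s/z$ |
| Project onto a simplex | KKT and two exchange arguments | KKT and three cases, or Moreau's identity | Not needed; Eq. (5) suffices |
| Couple the two sides | Convexity and smoothness of a value function | Separate analysis of the reduced problem | The sign of $\theta+\eta$ |

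The saving comes from never having to describe an unknown optimum. The algorithm supplies a candidate, and Lemma 2 checks it against the original problem. That one computation covers $z=0$, $0<z<C$ and $z=C$ together. It applies equally to any other method that finds levels satisfying Eq. (4).

Our claim of a simpler proof concerns Theorem 3. For convergence, short arguments based on a trial step are already known, and they also give rates (Shalev-Shwartz and Zhang, 2012; Lacoste-Julien et al., 2013). Sec. 4 is closer in spirit to analyses of Dykstra's algorithm (Gaffke and Mathar, 1989; Pang, 2017). We include it to show that the whole batch method can be justified by the same identity, with strong duality as a consequence.

## Appendix A. The Reduced Problem

The reduced problem of SS (Eq. 18) is to maximize

$$\|\mathbf x\|^2\left(\boldsymbol\alpha\cdot\boldsymbol\mu+\boldsymbol\beta\cdot\boldsymbol\nu-\tfrac12\|\boldsymbol\alpha\|^2-\tfrac12\|\boldsymbol\beta\|^2\right)$$

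over nonnegative $\boldsymbol\alpha,\boldsymbol\beta$ with a common sum $z\le C$. This expression equals $D(\boldsymbol\tau)$ for any table $\boldsymbol\tau$ with row sums $\boldsymbol\alpha$ and column sums $\boldsymbol\beta$. The table $\alpha_r\beta_s/z$, read as zero when $z=0$, has these sums. This proves Lemma 7 of SS in closed form.

Consequently, the product table $\boldsymbol\tau$ of an optimal pair maximizes $D$, so $D(\boldsymbol\tau)=\min P$ by Sec. 4.1. At the minimizer $\mathbf w$ of $P$, Eq. (2) gives $\min P\ge D(\boldsymbol\tau)+\frac12\|\mathbf w-\mathbf w_{\boldsymbol\tau}\|^2$. Thus $\mathbf w_{\boldsymbol\tau}=\mathbf w$, which is their Corollary 1.

## Appendix B. The Value Function

For $z\ge0$, let $g(z)$ be the minimum of $\frac12\|\boldsymbol\alpha-\boldsymbol\mu\|^2$ over nonnegative $\boldsymbol\alpha$ with sum $z$. The following statement contains Theorem 4 of SS, whose displayed formula omits the factor $\frac12$.

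**Proposition 6** *The unique minimizer is $\alpha_r=(\mu_r-\theta(z))_+$. The function $g$ is strictly convex and continuously differentiable, with $g'=-\theta$, and*

$$2g(z)=\frac{(M_i-z)^2}{i}+\sum_{l>i}\mu_{(l)}^2\qquad(z_i\le z\le z_{i+1}).$$

**Proof** The stated $\boldsymbol\alpha$ is feasible by Eq. (5). We have $\mu_r-\alpha_r\le\theta(z)$, with equality when $\alpha_r>0$. So every nonnegative $\boldsymbol\alpha'$ with sum $z'$ satisfies $(\boldsymbol\mu-\boldsymbol\alpha)\cdot(\boldsymbol\alpha'-\boldsymbol\alpha)\le\theta(z)(z'-z)$. Equivalently,

$$\tfrac12\|\boldsymbol\alpha'-\boldsymbol\mu\|^2\ge\tfrac12\|\boldsymbol\alpha-\boldsymbol\mu\|^2+\tfrac12\|\boldsymbol\alpha'-\boldsymbol\alpha\|^2-\theta(z)(z'-z).$$

Taking $z'=z$ proves optimality and uniqueness, and substitution gives the formula for $g$. For general $z'$, minimize over $\boldsymbol\alpha'$ and then exchange $z$ and $z'$ to get

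$$-\theta(z)(z'-z)\le g(z')-g(z)\le-\theta(z')(z'-z).$$

Since $\theta$ is continuous and strictly decreasing, the remaining claims follow. ■

Lemma 2 of SS follows because $\alpha_r$ is nondecreasing in $\mu_r$. For their Lemma 3, note that the $j$th sorted coordinate is positive exactly when $\theta(z)<\mu_{(j)}=\theta(z_j)$. This means $z>z_j$, which is their test $\mu_{(j)}-(M_j-z)/j>0$.
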